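# Derivative-free stable identification of monotone hybrid models with tree structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured hybrid model composes known functions (white boxes) and unknown functions (black boxes) along a tree. Fiedler and Schuppert identified smooth black boxes from five derivatives of the output along a data base of dimension $d$, the largest number of inputs to one black box. We ask whether output values alone can do this, and whether they can do it stably.

We consider increasing scalar boxes on compact operating ranges. Each white box is either generic in $C^\infty$, or analytic and not a sum after changes of scale. The true black boxes have slopes bounded above and away from zero. The fitted black boxes need only be continuous and strictly increasing.

We construct a $d$-dimensional data base, made of finitely many flat cells and segments, such that an error $\varepsilon$ in the values there entails an error of at most $C\varepsilon$ on the whole input cube. The black boxes are recovered with the same accuracy, up to calibrations and symmetries of the white boxes. The constant $C$ and the number of segments come from a compactness argument and are not explicit.

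For one analytic white box between single-input black boxes we obtain a dichotomy. Some finite grid of axis-parallel lines yields this Lipschitz estimate if, and only if, the white box is *not* additive.

## 1 Introduction

Structured hybrid models promise that a process with many inputs can be learned from measurements on a thin set. Fiedler and Schuppert [7] proved a theorem of this kind for trees of monotone scalar functions. For generic white boxes, the black boxes are determined, up to calibration, by the 5-jet of the output along a transverse data base. Its dimension $d$ is the largest number of inputs to one black box.

A 5-jet is not a thin measurement, however. It must be extracted from values in a full neighborhood of the data base, by five differentiations. Fiedler and Schuppert regard this as a serious obstacle, and suggest that nonlocal procedures might ease it. They also give reasons for pessimism. Kolmogorov's superposition theorem speaks against identifying merely continuous black boxes, and Vitushkin's theorem speaks against stability without many derivatives. We ask the following question.

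*Is there a data base of the same dimension $d$, fixed in advance, on which output values alone determine the model, with an error proportional to the error of measurement?*

Under the assumptions below the answer is yes. The mechanism already appears in the black-white-black tree

$$h(\xi)=v\big(\psi(u_1(\xi_1),\dots,u_n(\xi_n))\big),\tag{1.1}$$

with known $\psi$ and unknown $u_i,v$. We measure $h$ along finitely many lines, varying one factor at a time. Such designs are customarily reserved for additive effects. Here the additive white boxes are the only analytic ones for which no such design is Lipschitz stable. An error that escapes the lines has to oscillate rapidly, and the level sets of $h$ carry its amplitude from one axis to another. This can happen consistently only if $\psi$ is a sum in suitable coordinates.

Several earlier results concern the same objects. The coordinate hyperplanes and the level sets of $\psi$ form a web, and the additive case is the flat case of web geometry [2]. It is also the subject of additive conjoint measurement [12]. Dufour and Jean [4] showed that homeomorphisms between such webs are smooth, which reduces the continuous problem to the smooth one when exact data on an open set are available. Christ [3] proved sublevel estimates for linear three-term equations with measurable unknowns, also on open sets.

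The functions computed on trees are characterized by differential equations in [5]; see [6] for other graphs. Wiedemer et al. [13] prove extrapolation for a known function of unknown differentiable components, from data on an open set and a known initial value. Recent work on Kolmogorov–Arnold networks treats exact identifiability of analytic models [9]. We know of no earlier stability estimate for these models from values on a $d$-dimensional set.

We now fix the setting. Let $\Gamma$ be a finite rooted tree. Its $n\ge2$ leaves carry the inputs $\xi\in K:=[0,1]^n$, and all other vertices are boxes. Let $p_j$ be the set of predecessors of a vertex $j$, and $J_j$ the set of leaves which feed it. The signals are $x_i=\xi_i$ at the leaves, and

$$x_j=u_j(x^j),\qquad x^j:=(x_i)_{i\in p_j}$$

at the boxes. The output $h$ is the signal at the root. A product of intervals is called a *cuboid*. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the supremum norm.

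A white box is a given function $u_j=\psi\in C^\infty(\Omega)$ on an open cuboid $\Omega\subseteq\mathbb R^m$, $m\ge2$, with partial derivatives $\psi_i>0$. It comes with a compact cuboid $Q\subset\Omega$, its operating range. A *model* is a choice of continuous black boxes, strictly increasing in each argument, such that every white box receives only inputs in its operating range. A model is *$\Lambda$-regular* if all difference quotients of its black boxes, in each single argument, lie in $[1/\Lambda,\Lambda]$.

We call $\psi$ *additive* if

$$\psi(y)=\phi\big(\alpha_1(y_1)+\dots+\alpha_m(y_m)\big)\tag{1.2}$$

for smooth $\phi,\alpha_i$ with positive derivatives. A *symmetry* of $\psi$ on a compact cuboid $B\subset\Omega$ is a map $g=(g_i(y_i))_i:B\to\Omega$ such that

$$\psi\circ g=V\circ\psi,\tag{1.3}$$

where $g_i$ and $V$ are smooth with positive derivatives. No data can detect a symmetry of a white box which is surrounded by black boxes. The linearization of (1.3) is

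$$\sum_{l=1}^m\psi_l(y)\,w_l(y_l)=W(\psi(y)).\tag{1.4}$$

We admit two classes of white boxes. The first consists of the *analytic, non-additive* ones. No genericity is required there, and lemma 3.1 gives a direct test.

The second class consists of the *rigid* ones. Consider the planes in which only $y_i,y_{i+1}$ vary. We call $\psi$ rigid if, for each $i<m$, the following two conditions hold.

**(R1)** The germs of $\psi$ along such planes at two distinct points of $\Omega$ are never equivalent under increasing diffeomorphisms of $y_i$, of $y_{i+1}$, and of the value.

**(R2)** On an open rectangle in such a plane, all smooth solutions of (1.4) have $w_1=\dots=w_m=0$. Here $w_l$ is a constant for each frozen variable $y_l$.

Rigidity is generic, by lemma 4.1. A white box which belongs to both classes may be assigned to either.

Next we describe the data base. For a face $I$ of $[0,1]^m$, possibly the whole cube, let $G_k(I)$ be the union of all segments across $I$ in which one coordinate varies and the others are multiples of $1/k$. Let $I_i$ be the square with $t_l=1$ for $l<i$ and $t_l=0$ for $l>i+1$. For a box $j$ with $m=|p_j|\geq 2$ put

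$$X_j:=\begin{cases}[0,1]^m&\text{if $j$ is black},\\ G_k([0,1]^m)&\text{if $j$ is white, analytic and non-additive},\\ G_k(I_1)\cup\dots\cup G_k(I_{m-1})&\text{if $j$ is white and rigid}.\end{cases}$$

With $\mathbf 1_J$ the indicator vector of $J$, define

$$e_j(t):=\sum_{i\in p_j}t_i\mathbf 1_{J_i},\qquad D_k:=\bigcup_{|p_j|\ge2}e_j(X_j).\tag{1.5}$$

The dimension of $D_k$ is the largest number $d$ of inputs to a black box, with $d:=1$ if there is none. If all white boxes are rigid, $D_k$ consists of at most $n-1$ flat cells and at most $2(n-1)(k+1)$ segments.

**Theorem 1.1** *Let each white box be rigid, or analytic and non-additive, and let $\Lambda\ge1$. Then there are $k_0$ and $C$, depending only on $\Lambda$, the tree, and the white boxes with their operating ranges, with the following property.*

*Let $k\ge k_0$. Consider a $\Lambda$-regular model with signals $x_j$ and output $h$, and an arbitrary second model with signals $\tilde x_j$ and output $\tilde h$. Put $\varepsilon:=\sup_{D_k}|\tilde h-h|$. Then the following hold on the whole cube $K$.*

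*(i) $\|\tilde h-h\|\le C\varepsilon$.*

*(ii) For every vertex $j$ there is an increasing homeomorphism $\sigma_j$ with $\|x_j-\sigma_j\circ\tilde x_j\|\le C\varepsilon$.*

*(iii) Every white box $j$ has a symmetry $g$ with $\|\tilde x^j-g\circ x^j\|\le C\varepsilon$. If the box is rigid, then $g=\mathrm{id}$.*

Part (ii) identifies each black box up to calibration: it implies that $u_j\circ(\sigma_i)_{i\in p_j}$ and $\sigma_j\circ\tilde u_j$ differ by $O(\varepsilon)$. Part (iii) fixes the calibrations at the inputs of white boxes. No bound of any kind is imposed on the slopes of the second model.

**Theorem 1.2** *Consider a model (1.1) with analytic $\psi$, continuous strictly increasing $u_i$, and bi-Lipschitz $v$. There exist $k$ and $C$ such that*

$$\sup_K|\tilde h-h|\le C\sup_{G_k(K)}|\tilde h-h|\tag{1.6}$$

*holds for all models $\tilde h$ on this tree if, and only if, $\psi$ is not additive.*

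**Corollary 1.3** *Under the assumptions of theorem 1.1, and for $0<\delta\le1$, there is a set of $O(\delta^{-d})$ inputs with the following property. Every model which is $\delta$-close to a $\Lambda$-regular model on this set is $O(\delta)$-close to it on $K$. If the tree contains a black box, the exponent $d$ cannot be lowered.*

*If additive white boxes are admitted as well, then $O(\delta^{-\max(d,2)})$ inputs suffice.*

Section 2 reduces the problem to single boxes. Section 3 contains the central estimate for white boxes, and section 4 proves genericity. The proofs are completed in section 5. We give examples in section 6 and discuss limitations in section 7.

## 2 Reduction to single boxes

Fix two models as in theorem 1.1. For a vertex $j$ and a set $X\subseteq K$ define

$$\omega_j(X):=\sup\{|x_j(\xi)-x_j(\xi')|:\ \xi,\xi'\in X,\ \tilde x_j(\xi)=\tilde x_j(\xi')\}.\tag{2.1}$$

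This measures how much the true signal varies on the level sets of the fitted one. It is insensitive to calibrations of the second model. In this section $C$ depends only on the tree, the white boxes and $\Lambda$.

**Lemma 2.1** *Let $j$ be a box.*

*(a) If $|p_j|\ge2$, then $\omega_j(e_j(X_j))\le C\varepsilon$.*

*(b) For each $\xi\in K$ there is $t\in[0,1]^{p_j}$ such that*

$$\tilde x^j(e_j(t))=\tilde x^j(\xi),\qquad |x^j(e_j(t))-x^j(\xi)|\le\max_{i\in p_j}\omega_i(K).\tag{2.2}$$

*Consequently*

$$\omega_j(K)\le\omega_j\big(e_j([0,1]^{p_j})\big)+C\max_{i\in p_j}\omega_i(K).\tag{2.3}$$

**Proof:** All inputs outside $J_j$ vanish on the image of $e_j$. There we have $h=f(x_j)$ and $\tilde h=\tilde f(\tilde x_j)$, where $f$ has difference quotients at least $1/C$. If two points of $e_j(X_j)\subseteq D_k$ share their value of $\tilde x_j$, they share their value of $\tilde h$. Their values of $h$ then differ by at most $2\varepsilon$. This proves (a).

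For (b), the intermediate value theorem provides $t_i$ with $\tilde x_i(t_i\mathbf 1_{J_i})=\tilde x_i(\xi)$, for each $i\in p_j$. Since the sets $J_i$ are disjoint, (2.2) follows. Apply this to both points of a pair in (2.1), and use the Lipschitz bound for the true box $u_j$, to obtain (2.3). ∎

For a black box, the first term on the right of (2.3) is controlled by (a). For a white box we still have to pass from a grid to the cube which it spans.

## 3 Identification of black-white-black trees from a grid

We begin with three facts about exact equations. Throughout, $\psi$ is a smooth function of at least two variables with positive partial derivatives.

**Lemma 3.1** *On an open cuboid the following are equivalent.*

*(a) $\psi$ is additive.*

*(b) There are positive functions $\theta_i$ with $\psi_i(y)\theta_i(y_i)=\psi_j(y)\theta_j(y_j)$ for all $i,j$.*

*(c) $\partial_i\partial_j\log(\psi_i/\psi_j)=0$ and $\partial_l\log(\psi_i/\psi_j)=0$ for all distinct $i,j,l$.*

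*In particular, an analytic function which is additive on some open subcuboid of $\Omega$ is additive on $\Omega$.*

**Proof:** If (a) holds, take $\theta_i=1/\alpha_i'$. If (b) holds, the $\theta_i$ are smooth, by the equation itself. In the coordinates $\alpha_i=\int dy_i/\theta_i$ all partial derivatives of $\psi$ coincide, which gives (a). Clearly (b) implies (c).

Under (c), the function $\partial_i\log(\psi_i/\psi_j)$ depends only on $y_i$, and not on the choice of $j\ne i$. Write it as $-\theta_i'/\theta_i$ with $\theta_i>0$. The ratios $\psi_i\theta_i/(\psi_j\theta_j)$ are then constant, and the constants can be absorbed into the $\theta_i$. ∎

The next lemma is a version of the theorem of Dufour and Jean [4]. We include a proof because we need weakly monotone maps and closed intervals. This proof and the following one use standard devices from the regularity theory of functional equations [11].

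**Lemma 3.2** *Let $B$ be a compact cuboid with nonempty interior in the domain of $\psi$. Let $U=(U_i(y_i))_i$ have nondecreasing components on $B$, not all constant. Let $\chi$ be smooth, with positive partial derivatives, on an open cuboid containing $U(B)$. Assume*

$$\psi(y)>\psi(y')\ \Longrightarrow\ \chi(U(y))\ge\chi(U(y')).\tag{3.1}$$

*Then $\chi\circ U=V\circ\psi$, where $U_i$ and $V$ are smooth with positive derivatives on their closed intervals. If $\psi$ and $\chi$ are analytic, then $U_i$ and $V$ extend analytically beyond these intervals.*

**Proof:** Suppose $U_1$, say, has a jump of size $\gamma$. Choose $M$ values $z_1<\dots<z_M$ of $y_2$, and freeze the remaining variables. If $s<s'$ enclose the jump closely enough, then $\psi(s,z_{l+1})>\psi(s',z_l)$ for all $l<M$. Hence

$$\chi U(s,z_{l+1})\ge\chi U(s',z_l)\ge\chi U(s,z_l)+c\gamma,$$

with $c>0$ independent of $M$. This is impossible for large $M$, so $U$ is continuous. By (3.1) and continuity, $\chi\circ U$ is constant on the level sets of $\psi$. Thus $\chi\circ U=V\circ\psi$ with $V$ continuous.

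Let $s_0$ be interior to $\psi(B)$. Since $U_1$ is differentiable almost everywhere, there is an interior point $y$ of $B$ with $\psi(y)=s_0$ at which $U_1'(y_1)$ exists. For $s$ near $s_0$, let $\ell(s)$ be the point with $\psi=s$ on the line through $y$ in direction $2$. Varying the first coordinate at $\ell(s)$ shows that $V$ is differentiable at $s$, with

$$V'(s)=U_1'(y_1)\,\frac{\chi_1(U(\ell(s)))}{\psi_1(\ell(s))}.$$

Now $U(\ell(s))$ is the point with $\chi=V(s)$ on the line through $U(y)$ in direction $2$. It is therefore a smooth function of $V(s)$. So $V$ solves an ordinary differential equation whose right-hand side is smooth, and is either positive or identically zero.

By connectedness, the same alternative holds throughout the interior of $\psi(B)$. If $V$ were constant, all $U_i$ would be constant. Hence $V$ is smooth with $V'>0$ in the interior. It is analytic there in the analytic case.

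Given any value $y_i$, even an endpoint, choose the other coordinates in the interior. Then $\psi(y)$ is an interior value, and the implicit function theorem gives the assertion for $U_i$ near $y_i$. Restricting $\chi\circ U=V\circ\psi$ to the diagonal of $B$ gives it for $V$ at the endpoints. ∎

Differentiation of (1.3) yields

$$V'(\psi(y))\,\psi_i(y)=\psi_i(g(y))\,g_i'(y_i).\tag{3.2}$$

The coordinates $y_i$ vary independently. Hence all values of all the derivatives $g_i'$ and $V'$ are comparable, up to a constant which depends only on upper and lower bounds for the $\psi_i$ on $B$ and $g(B)$.

**Lemma 3.3** *Let continuous functions $w_i,W$ satisfy*

$$\sum_i\psi_i(y)w_i(y_i)+f(y)=W(\psi(y))\tag{3.3}$$

*on a compact cuboid $B$ with nonempty interior, where $f$ is smooth. Then $w_i$ and $W$ are smooth. If $\psi$ is analytic and $f=0$, they extend analytically beyond their closed intervals.*

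**Proof:** Integrate (3.3) over $y_2$. On the right, substitute $s=\psi(y)$ as the variable of integration. The resulting integral is a $C^1$ function of $y_1$. On the left, $w_1(y_1)$ is multiplied by a smooth positive function, and the other terms are smooth in $y_1$. Hence $w_1\in C^1$. The same holds for all $w_i$, and then for $W$.

Differentiate (3.3) with respect to $y_1$, restrict to a line in direction $2$, and eliminate $w_2$ by (3.3). The other $w_i$, and $w_1'$, are constant on this line. We obtain a linear differential equation for $W$ with smooth, respectively analytic, coefficients. So $W$ is smooth, respectively analytic, in the interior. We conclude as in the last paragraph of the previous proof. ∎

We turn to the central estimate. In the analytic non-additive case let $I=[0,1]^m$. In the rigid case let $I$ be one of the squares $I_i$. Let $S$ be the set of coordinates which vary on $I$.

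A *product map* $a:I\to Q$ has components $a_i(t_i)$, which are continuous and strictly increasing for $i\in S$, and constant otherwise. For two product maps $a,b$ and $X\subseteq I$ put

$$\omega(X):=\sup\{|\psi a(t)-\psi a(t')|:\ t,t'\in X,\ \psi b(t)=\psi b(t')\}.$$

Fix a compact cuboid $Q'\subset\Omega$ which contains $Q$ in its interior.

**Proposition 3.4** *Let $\mathcal A$ be a set of product maps which is compact in the supremum norm. There are $k_0$ and $C$ such that, for all $k\ge k_0$, all $a\in\mathcal A$, and all product maps $b:I\to Q$,*

$$\|b-g\circ a\|\le C\,\omega(G_k(I)).\tag{3.4}$$

*Here $g=\mathrm{id}$ in the rigid case. In the analytic case, $g:a(I)\to Q'$ is a suitable symmetry whose derivatives $g_i'$ and $V'$ lie in $[1/C,C]$.*

Inequality (3.4) has the form of a geometric rigidity estimate, as in [8]. We use the familiar scheme of contradiction and linearization. The new ingredient is step 3, where the lack of compactness is measured in the manner of half-relaxed limits [1].

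**Proof:** In the rigid case, "symmetry" will mean the identity. Note that $\psi$ is not additive, as a function of the variables in $S$, on any open piece. This follows from lemma 3.1 in the analytic case. It follows from (R1) in the rigid case, because all germs of an additive function are equivalent.

Suppose the assertion fails. Then for each $\nu$ there are $k_\nu\ge\nu$, $a^\nu\in\mathcal A$ and $b^\nu$ for which no symmetry satisfies it with $C=\nu$. Write $G^\nu=G_{k_\nu}(I)$, and $\varepsilon_\nu=\omega(G^\nu)$ for the pair $a^\nu,b^\nu$. Testing with $g=\mathrm{id}$ shows that $\varepsilon_\nu\to0$. We pass to subsequences freely, and assume $a^\nu\to a\in\mathcal A$.

Fix an increasing edge path $\Pi$ from the lowest corner $t^0$ of $I$ to the highest. It is contained in every $G^\nu$.

*Step 1: convergence to an exact solution.* We claim that

$$\psi a(t)>\psi a(t')\ \Longrightarrow\ \psi b^\nu(t)>\psi b^\nu(t')\quad\text{for all large }\nu.\tag{3.5}$$

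Suppose instead that $\psi b^\nu(t)\le\psi b^\nu(t')$ for infinitely many $\nu$. Round $t$ down and $t'$ up to grid vertices $\hat t,\hat t'$; the inequality persists. Choose $r,r'\in\Pi$ at which $\psi b^\nu$ takes the same values as at $\hat t,\hat t'$. Then $r\le r'$, and therefore

$$\psi a^\nu(\hat t)\le\psi a^\nu(r)+\varepsilon_\nu\le\psi a^\nu(r')+\varepsilon_\nu\le\psi a^\nu(\hat t')+2\varepsilon_\nu.$$

The limit $\nu\to\infty$ proves (3.5).

Let $\rho_\nu$ be the longest side of $b^\nu(I)$. By Helly's selection theorem, $(b^\nu-b^\nu(t^0))/\rho_\nu$ converges pointwise to a nonconstant map $\hat b$ with nondecreasing components. We may assume that $\rho_\nu$ and $b^\nu(t^0)$ converge as well.

If $\rho_\nu\to0$, then (3.5) gives (3.1) for $U=\hat b\circ a^{-1}$ and the *linear* function $\chi=d\psi(\lim b^\nu(t^0))$. By lemma 3.2, $\psi$ would be additive on $a(I)$. This was excluded.

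So $b^\nu$ converges pointwise to a nonconstant map $c$. Apply lemma 3.2 to $U=c\circ a^{-1}$, with $\chi$ the restriction of $\psi$ to the limiting values of the frozen coordinates of $b^\nu$. In the rigid case, (R1) gives $c=a$. In the analytic case, $U$ extends to a symmetry on a neighborhood of $a(I)$, and $U\circ a^\nu\to c$. In both cases $c$ is a product map. The convergence $b^\nu\to c$ is uniform, since the components are monotone and the limit is continuous.

*Step 2: linearization.* Choose symmetries $g^\nu$ on $a^\nu(I)$ such that $c^\nu:=g^\nu\circ a^\nu$ satisfies

$$\delta_\nu:=\|b^\nu-c^\nu\|\le2\|b^\nu-g\circ a^\nu\|\quad\text{for every symmetry }g.\tag{3.6}$$

This is possible even if the infimum over $g$ is zero, because it is then attained, by lemma 3.2. By step 1 we have $\delta_\nu\to0$ and $c^\nu\to c$.

The free sides of $a^\nu(I)$ and $c^\nu(I)$ have positive limits. By (3.2), the derivatives of $g^\nu$, and of the associated $V^\nu$, are therefore bounded above and away from zero. Also $c^\nu(I)\subseteq Q'$ for large $\nu$. The choice of our sequence now forces $\delta_\nu>\nu\varepsilon_\nu$ for large $\nu$.

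Put $w^\nu:=(b^\nu-c^\nu)/\delta_\nu$, so that $\|w^\nu\|=1$. Uniformly on $I$,

$$\psi b^\nu=V^\nu(\psi a^\nu)+\delta_\nu\big(Lw^\nu+o(1)\big),\qquad Lw(t):=\sum_{i=1}^m\psi_i(c(t))\,w_i(t_i).$$

Since $\varepsilon_\nu=o(\delta_\nu)$, we obtain, uniformly,

$$Lw^\nu(t)-Lw^\nu(t')=o(1)\quad\text{whenever }t,t'\in G^\nu\text{ and }\psi b^\nu(t)=\psi b^\nu(t').\tag{3.7}$$

*Step 3: oscillations force additivity.* For $i\in S$ and $\tau\in[0,1]$ define

$$\theta_i(\tau):=\lim_{r\downarrow0}\ \limsup_{\nu\to\infty}\ \sup_{|s-\tau|,|s'-\tau|\le r}|w_i^\nu(s)-w_i^\nu(s')|.$$

We claim that, for distinct $i,j\in S$ and all $t\in I$ with $0<t_j<1$,

$$\psi_i(c(t))\,\theta_i(t_i)\le\psi_j(c(t))\,\theta_j(t_j).\tag{3.8}$$

Along a subsequence, choose $s_\nu,s'_\nu\to t_i$ with $|w_i^\nu(s_\nu)-w_i^\nu(s'_\nu)|\to\theta_i(t_i)$. Choose grid vertices $P_\nu\to t$. Replace their $i$-th coordinate by $s_\nu$ and by $s'_\nu$, to obtain points $q_\nu,q'_\nu\in G^\nu$.

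Recall that $\psi b^\nu\to\psi c$ uniformly, and that $\psi c$ is strictly increasing in the interior coordinate $t_j$. Hence the grid line through $P_\nu$ in direction $j$ contains points $r_\nu,r'_\nu\to t$ at which $\psi b^\nu$ takes the same values as at $q_\nu,q'_\nu$. By (3.7),

$$Lw^\nu(q_\nu)-Lw^\nu(q'_\nu)=Lw^\nu(r_\nu)-Lw^\nu(r'_\nu)+o(1).$$

The two points on the left differ only in coordinate $i$, and those on the right only in coordinate $j$. All four tend to $t$, and $w^\nu$ is bounded. So the modulus of the left side tends to $\psi_i(c(t))\theta_i(t_i)$. The upper limit of the modulus of the right side is at most $\psi_j(c(t))\theta_j(t_j)$. This proves (3.8).

Suppose that some $\theta_i$ is positive somewhere. Applying (3.8) twice shows that all $\theta_j$ are positive on $(0,1)$. In the interior of $I$ we may interchange $i$ and $j$, so equality holds in (3.8). By lemma 3.1(b), $\psi$ is then additive in the interior of $c(I)$, a contradiction.

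Hence all $\theta_i$ vanish. The sequence $w^\nu$ is equicontinuous, and we may assume $w^\nu\to w$ uniformly, with $\|w\|=1$.

*Step 4: conclusion.* Given $t\in I$, choose grid vertices $P_\nu\to t$, and $r_\nu\in\Pi$ with $\psi b^\nu(r_\nu)=\psi b^\nu(P_\nu)$. Then $r_\nu$ tends to the unique $r\in\Pi$ with $\psi c(r)=\psi c(t)$. By (3.7), $Lw(t)=Lw(r)$. Therefore $\hat w:=w\circ c^{-1}$ solves (1.4) on $c(I)$, for some continuous $W$.

By lemma 3.3, with the frozen terms collected in $f$, this solution is smooth. In the rigid case this contradicts (R2).

In the analytic case, (1.4) extends to a neighborhood of $c(I)$. The flow $\Phi_\tau$ of $\dot y_i=\hat w_i(y_i)$ then consists of symmetries, with $V$ given by the flow of $\dot s=W(s)$. So $\Phi_{\delta_\nu}\circ g^\nu$ is a symmetry, and

$$\Phi_{\delta_\nu}\circ c^\nu=c^\nu+\delta_\nu w+o(\delta_\nu)=b^\nu+o(\delta_\nu).$$

This contradicts (3.6), and the proposition is proved. ∎

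## 4 Genericity

**Lemma 4.1** *Among the functions in $C^\infty(\Omega)$ with positive partial derivatives, the rigid ones form a residual set in the strong Whitney topology.*

**Proof:** It suffices to treat the planes in which $y_1,y_2$ vary. Let $N_r=\binom{r+2}{2}$, and choose $r$ so large that $N_r>3r+2m+3$.

The $r$-jets in two variables, without constant term, form a space of dimension $N_r-1$. The transformations in (R1) act on it through a group of dimension $3r$. The pairs of equivalent jets therefore form a semialgebraic set of codimension at least $N_r-1-3r>2m$. By the multijet transversality theorem [10, II.4.13], a generic $\psi$ avoids this set at all pairs of distinct points of $\Omega$. This proves (R1).

Next suppose that (1.4) holds in a plane near $y$, with $(w_l(y_l))_l\neq0$. Differentiate it at $y$ by all multi-indices $\alpha$ in the variables $y_1,y_2$ with $|\alpha|\le r$. We obtain $N_r$ polynomial equations for the $(r+1)$-jet of $\psi$. They involve $3(r+1)+m-2$ parameters, namely the $r$-jets of $w_1,w_2,W$ and the constants $w_3,\dots,w_m$.

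The equation with index $\alpha$ has the form

$$\sum_lw_l(y_l)\,\partial^\alpha\psi_l(y)+\big(\text{terms in derivatives of $\psi$ of order}\le|\alpha|\big)=0.$$

The leading linear forms are independent, because multiplication of polynomials by the nonzero linear form $\sum_lw_l(y_l)\partial_l$ is injective. For fixed parameters, the system is thus triangular and defines a submanifold of codimension $N_r$.

The union over all admissible parameters is semialgebraic, of codimension at least $N_r-3r-m-1>m$. By Thom's theorem [10, II.4.9], the jet of a generic $\psi$ avoids it. This proves (R2). ∎

## 5 Proofs of the main results

**Proof of theorem 1.1:** Consider a white box $j$, and put

$$a_i(t_i):=x_i(t_i\mathbf 1_{J_i}),\qquad b_i(t_i):=\tilde x_i(t_i\mathbf 1_{J_i}),\qquad i\in p_j.$$

The difference quotients of $a_i$ have positive upper and lower bounds which depend only on the tree, the white boxes and $\Lambda$. So $a$ lies in a fixed compact set $\mathcal A$ of product maps. Lemma 2.1(a) gives $\omega(X_j)\le C\varepsilon$.

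Apply proposition 3.4 to the cube in the analytic case, and to each square $I_i$ in the rigid case. Every coordinate varies in one of these squares. In both cases we obtain, for $k\ge k_0$,

$$\|b-g\circ a\|\le C\varepsilon\quad\text{on }[0,1]^{p_j}.\tag{5.1}$$

If $\psi b(t)=\psi b(t')$, then $V\psi a(t)$ and $V\psi a(t')$ differ by at most $C\varepsilon$. Since $V'\ge1/C$, we conclude that

$$\omega_j\big(e_j([0,1]^{p_j})\big)\le C\varepsilon.\tag{5.2}$$

For a black box with several inputs, (5.2) is lemma 2.1(a). For a box with one input, the left side of (5.2) vanishes, because $\tilde x_j\circ e_j$ is injective. At the leaves, $\omega_i(K)=0$. Induction from the leaves, using (2.3), now gives

$$\omega_j(K)\le C\varepsilon\quad\text{for all }j.\tag{5.3}$$

Define $\sigma_j$ by $\sigma_j(\tilde x_j(\tau\mathbf 1_{J_j}))=x_j(\tau\mathbf 1_{J_j})$ for $0\le\tau\le1$. Then (5.3) proves (ii). Part (iii) follows from (2.2), (5.1), (5.3) and the bound $g_i'\le C$.

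Finally, the branching vertex closest to the root contributes to $D_k$ a path from the lowest corner of $K$ to the highest. For any $\xi\in K$ there is $\xi'$ on this path with $\tilde h(\xi')=\tilde h(\xi)$. Hence

$$|\tilde h(\xi)-h(\xi)|\le|\tilde h(\xi')-h(\xi')|+|h(\xi')-h(\xi)|\le\varepsilon+C\varepsilon.\tag{5.4}$$

This proves (i). ∎

**Proof of theorem 1.2:** Let $\psi$ be non-additive. Apply proposition 3.4 with $\mathcal A=\{(u_1,\dots,u_n)\}$. The arguments for lemma 2.1(a), (5.2) and (5.4) then use only the bi-Lipschitz bound for $v$, and give (1.6).

Now let $\psi$ be additive, and fix $k$. We can write $h=f(\sum_ia_i(\xi_i))$ with $a_i(0)=0$, and extend $f$ to an increasing bi-Lipschitz map of $\mathbb R$. For a positive integer $q$ put

$$\Phi(s):=s+\frac{\sin2\pi qs}{4\pi q},\qquad \tilde h:=f\circ\Phi^{-1}\Big(\sum_i\Phi(a_i(\xi_i))\Big).\tag{5.5}$$

This is the output of a model. Indeed, the summands can be shrunk by a common factor and translated into the operating range, and the outer black box can undo this.

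Since $1/2\le\Phi'\le3/2$, the error $|\tilde h-h|$ is comparable to

$$\frac1q\,\Big|\sum_i\sin(2\pi qa_i)-\sin\Big(2\pi q\sum_ia_i\Big)\Big|.\tag{5.6}$$

By Dirichlet's approximation theorem, there are infinitely many $q$ for which the $nk$ numbers $qa_i(l/k)$, $1\le l\le k$, all lie within $q^{-1/(nk)}$ of integers. On a grid line, all but one of the $a_i$ take such values or vanish. There (5.6) is $O(q^{-1-1/(nk)})$.

For large $q$, on the other hand, $K$ contains a point with $a_1=a_2=1/(4q)$ and all other $a_i=0$. At this point (5.6) equals $2/q$. So (1.6) fails for every $C$. ∎

**Proof of corollary 1.3:** Sample each cell and segment of $D_{k_0}$ on a lattice of spacing about $\delta$, including its boundary. This takes $O(\delta^{-d})$ points. Each $\xi\in D_{k_0}$ lies between two samples $\xi^-\le\xi\le\xi^+$ at distance $O(\delta)$. Monotonicity of $\tilde h$ gives

$$\tilde h(\xi)\le\tilde h(\xi^+)\le h(\xi^+)+\delta\le h(\xi)+C\delta,$$

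and a lower bound of the same kind. Now apply theorem 1.1.

Conversely, take any $M$ inputs and a black box with $d$ arguments in a $\Lambda$-regular model. Its input cuboid contains an open cube of side $cM^{-1/d}$ which none of these inputs reaches. Add to the box a tent function supported in that cube, with slopes at most $1/(2\Lambda)$. This preserves monotonicity, the range of the box, and all $M$ measurements. It changes the output by at least $c'M^{-1/d}$ somewhere.

An additive white box (1.2) is a composition of boxes with at most two inputs, whose slopes are bounded above and away from zero on the operating range. Declare these boxes black and apply the first part to the new tree. ∎

## 6 Examples

*Two parallel reactions.* The rate law $\psi=y_1y_2+y_1^2$, for positive arguments, satisfies

$$\partial_1\partial_2\log(\psi_1/\psi_2)=-2(2y_1+y_2)^{-2}\neq0.$$

It is not generic in the sense of [7], because it has the scaling symmetries $y\mapsto\lambda y$. Theorems 1.1 and 1.2 nevertheless apply. The same holds for $\psi=y_1y_2+y_3$, where $\partial_2\log(\psi_1/\psi_3)\ne0$, although all its two-variable sections are additive.

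*A single reaction.* The law $\psi=y_1y_2$ is additive. If the model has output $h=\xi_1+\xi_2$, then (5.5) with $q=k$ gives a different output which agrees with $h$ on the entire grid. Adding the second reaction above thus makes extrapolation from a grid easier.

*A smooth exception.* Non-additivity alone does not suffice in $C^\infty$. Let

$$\psi^0:=y_1+y_2+\tfrac18\sin(y_1-y_2),\qquad r_l:=4^{-l}.$$

This function is not additive, and $\psi^0(y_1+\tau,y_2+\tau)=\psi^0(y)+2\tau$. Add nonzero bumps supported in the squares of half-width $r_l/4$ about $(1+r_l,1+r_l)$, $l\geq1$. Take them so small that the sum $\psi$ is smooth with positive partial derivatives. Let $Q=[0,2]^2$.

The identity black boxes give $h=\psi^0$ on $[0,1]^2$. The black boxes $\tilde u_i=\xi_i+2r_l$ and $\tilde v(s)=s-4r_l$ give a different output. The difference is supported in $[1-2r_l,1-3r_l/4]^2$, which misses the grid as soon as $2r_l<1/k$. So even uniqueness fails, for every $k$.

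## 7 Summary and discussion

For monotone trees with generic or analytic non-additive white boxes, the dimension $d$ found in [7] can be attained without derivative data. Values on the fixed data base (1.5) determine the output with a Lipschitz estimate, even among fitted models which are merely continuous.

This does not conflict with the classical obstructions. The graph of Kolmogorov's representation is not a tree. Vitushkin's theorem shows that perturbed data usually admit no *exact* smooth fit. But if the measurement error is at most $\varepsilon$, the true model fits within $\varepsilon$. Theorem 1.1 then controls every other model which fits equally well.

Our result does not contain the theorem of [7]. That theorem allows a general transverse data base, such as a plant might supply, and white boxes of finite smoothness. We need designed experiments and compact operating ranges.

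The main limitation is that $k_0$ and $C$ are not explicit. For rigid white boxes the number of segments is linear in $nk$, but we do not know how $k_0$ depends on the model class. For a general analytic white box with $m$ inputs we use $m(k+1)^{m-1}$ segments. Bounds in terms of the web curvature would turn the theorem into a practical rule for planning experiments.
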